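# EXPLICIT SYMMETRIC DUALITY IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the symmetrized duality model of Peterson and McLinden, the primal objective is computed from one value of each given convex function, and the dual objective from one value of each conjugate. All constructions with this property are determined here for finite-dimensional spaces. The construction is required to assign a closed proper convex function to every tuple of finite convex functions with finite conjugates. No linearity, continuity, monotonicity or invariance is assumed. Up to affine equivalence, each function which occurs must have its own copy of its variable and must enter through its perspective. As an application, consider any Fenchel-type model built from such a construction whose primal and dual values are both correct for all ordinary convex programs with such data and a Slater point. Its dual is carried into the symmetrized dual by a fixed fractional-linear map which never decreases the objective. For $m$ constraints on $R^n$, it has at least $m(n+1)$ free variables, the number attained by the symmetrized dual.

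**1. Introduction.** An ordinary convex program with $m$ constraints on $R^n$ has a Lagrangian dual in $m$ variables, but each evaluation of the dual objective calls for a minimization over $R^n$. Peterson's model [12] avoids this inner problem. Its dual objective is read off from one value of each conjugate function, just as its primal objective is read off from one value of each given function. In return, the primal variable is copied once for each function, and the dual has $m(n+1)$ free variables. McLinden [11] placed this model within perturbational duality theory and showed that it projects onto the Lagrangian model. His analysis rests on the conjugacy between two kinds of functions, indicators of epigraphs and perspectives.

We ask here how much choice there was. Could the inner minimization be avoided with other building blocks, without copying the variables, or with a smaller dual? We answer these questions in finite dimensions, for models which use one value of each function on both the primal and the dual side. Proposition 3 shows that all such constructions are given by a single formula. The copies of the variables and the perspectives are forced, and what remains free is one fixed convex function of auxiliary variables, together with some affine data. Proposition 4 shows that, among the duality models of this kind which give the correct values for ordinary programs with Slater points, every dual projects onto the symmetrized dual, apart possibly from boundary points. In particular, none has fewer variables.

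Duals expressed through conjugates and perspectives have since been developed by Boţ, Grad and Wanka [4] and by Roos, Balvert, Gorissen and den Hertog [14], among others. For the calculus of perspectives see Combettes [6] and Briceño-Arias, Combettes and Silva [5]. These works construct explicit formulas, and we know of no earlier converse.

The closest results in spirit are the characterizations of transforms begun by Artstein-Avidan and Milman [3]. They proved that the order isomorphisms of the closed convex functions on $R^n$ have the form $f\to\rho f\circ A+\ell$, with $\rho>0$ and $A,\ell$ affine. See [9] for Banach spaces, [2] and [7] for settings in which fractional-linear maps appear, and [8] for additive equivariant transforms. Those theorems concern one function and keep the dimension fixed. Allgaier and Weisshaupt [1] treat lattice homomorphisms of convex bodies which raise the dimension by one. Our hypothesis is of a different kind, and it permits any number of functions and any number of additional variables.

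Definitions are collected in §2, and §3 verifies that the proposed formula has the required properties. The main work is in §4, which proves the converse for one function. Several functions are handled in §5, where examples show the role of the hypotheses. Ordinary programming is taken up in §6. For terminology we follow [13].

**2. Notation and statement of problem.** All spaces are finite-dimensional and Euclidean. The duals of $X_i,Z,U$ are written $Y_i,W,V$, and each $X_i$ is nonzero. Let $\Gamma(Z)$ denote the closed proper convex functions on $Z$, and $\psi_C$ the indicator of a set $C$. The *perspective* of $f\in\Gamma(X)$ is

$$(f\lambda)(x)=\begin{cases}\lambda f(x/\lambda)&\text{if }\lambda>0,\\ (f0^+)(x)&\text{if }\lambda=0,\\ +\infty&\text{if }\lambda<0.\end{cases}$$

It is closed, convex and positively homogeneous in $(x,\lambda)$ [13, Corollary 13.5.1].

Let $\mathcal F(X)$ consist of those $f\in\Gamma(X)$ for which $f$ and $f^*$ are both finite everywhere. For such functions $f0^+=\psi_{\{0\}}$ [13, Corollary 13.3.1]. Any two members $f,g$ have a common majorant $\max\{f,g\}$ and a common minorant $(\max\{f^*,g^*\})^*$ in $\mathcal F(X)$. The values of a member at two distinct points can be prescribed freely. Hence, for $x,x'\in X$ and real $s,s'$,

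$$\text{if } f(x)<s\text{ implies }f(x')\le s'\text{ for all }f\in\mathcal F(X),\text{ then }x=x'\text{ and }s\le s'.\tag{2.1}$$

A *scheme* is any mapping

$$T:\mathcal F(X_1)\times\cdots\times\mathcal F(X_m)\to\Gamma(Z).$$

We write $f=(f_1,\dots,f_m)$. The *dual scheme* is defined by $T^*(f_1^*,\dots,f_m^*)=(Tf)^*$. An *$i$-section* of $T$ is the scheme in one function obtained by fixing all $f_j$ with $j\ne i$. We call $T$ *essential* if for each $i$ some $i$-section is not constant. This only means that functions which play no part have been discarded.

The scheme $T$ is *explicit* if, for each $i$, each $i$-section and each $z\in Z$, there is a point $a\in X_i$ such that $(Tf)(z)$ depends on $f_i$ only through the number $f_i(a)$. The point $a$, and the rule applied to $f_i(a)$, may depend in any manner on $z$ and on the other functions. We call $T$ *doubly explicit* if both $T$ and $T^*$ are explicit. Our problem is to find all such schemes.

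Two schemes $T,T'$ are *equivalent* if

$$(Tf)(Az')=(T'f)(z')+\ell(z')$$

for an affine bijection $A$ and an affine function $\ell$, both independent of $f$. Equivalence preserves the properties just defined.

To describe the solution, let there be given a function $k\in\Gamma(U)$ and affine functions

$$\lambda_i(u)=\langle u,c_i\rangle+\gamma_i\ \text{ on }U,\qquad \beta_i(v)=\langle d_i,v\rangle+\delta_i\ \text{ on }V,$$

such that for all $i$ and $j$

$$\langle d_i,c_j\rangle=0,\qquad \lambda_i>0\text{ on }\operatorname{ri}\operatorname{dom}k,\qquad \beta_i>0\text{ on }\operatorname{ri}\operatorname{dom}k^*.\tag{2.2}$$

For $x=(x_1,\dots,x_m)$ and $u\in U$, put

$$(Sf)(x,u)=k\Big(u+\sum s_id_i\Big)+\sum\delta_is_i,\qquad s_i=(f_i\lambda_i(u))(x_i),\tag{2.3}$$

the value being $+\infty$ if some $s_i$ is $+\infty$. A scheme of this form will be called *standard*. The notation $\lambda(u)>0$ means that every $\lambda_i(u)$ is positive.

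The three kinds of terms in the symmetrized model [11, (2.3)] arise as follows.

| $U$ | $k$ | $\lambda(u)$ | $\beta(v)$ | $(Sf)(x,u)$ |
|---|---|---|---|---|
| $\{0\}$ | $0$ | $1$ | $1$ | $f(x)$ |
| $R$ | $\psi_{(-\infty,0]}$ | $1$ | $v$ | indicator of $f(x)+u\le0$ |
| $R$ | $\psi_{[0,\infty)}$ | $u$ | $1$ | $(fu)(x)$ |

A sum of standard schemes in separate functions and separate variables is again standard. Thus the whole objective of the symmetrized model is a standard scheme.

**3. Standard schemes and their conjugates.** We first show that (2.3) reproduces itself under conjugation. The computation extends that of [11, Propositions 1 and 2]. It applies to all closed proper convex functions and needs no constraint qualification.

PROPOSITION 1. *Assume* (2.2), *and let $f_i\in\Gamma(X_i)$. Then $Sf$ is closed proper convex, $\lambda(u)>0$ on $\operatorname{ri}\operatorname{dom}Sf$, and*

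$$(Sf)^*(y,v)=k^*\Big(v+\sum r_ic_i\Big)+\sum\gamma_ir_i,\qquad r_i=(f_i^*\beta_i(v))(y_i),\tag{3.1}$$

*the value being $+\infty$ if some $r_i$ is $+\infty$. Every standard scheme is essential and doubly explicit.*

PROOF. By [13, Corollary 12.2.2],

$$(Sf)(x,u)=\sup\Big\{\langle u,v\rangle+\sum\beta_i(v)s_i-k^*(v)\ \Big|\ v\in\operatorname{ri}\operatorname{dom}k^*\Big\}.\tag{3.2}$$

The coefficients $\beta_i(v)$ are positive, so $Sf$ is closed and convex and never $-\infty$. Since $\langle d_i,c_j\rangle=0$, the points of $\operatorname{dom}Sf$ with $\lambda(u)>0$ are exactly those of the form

$$x_i=\lambda_i(u')a_i,\qquad u=u'-\sum\lambda_i(u')f_i(a_i)d_i,$$

where $a_i\in\operatorname{dom}f_i$, $u'\in\operatorname{dom}k$ and $\lambda(u')>0$. Such points exist by (2.2). Each $\lambda_i$ is nonnegative on $\operatorname{dom}Sf$, so they include the relative interior of that set. Consequently

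$$(Sf)^*(y,v)=\sup_{u',a_i}\Big\{\langle u',v\rangle-k(u')+\sum\lambda_i(u')\big[\langle a_i,y_i\rangle-\beta_i(v)f_i(a_i)\big]\Big\}.$$

If every $\beta_i(v)\ge0$, the supremum of the $i$th bracket is $r_i$; for $\beta_i(v)=0$ this is [13, Theorem 13.3]. Taking the supremum in $u'$ then gives (3.1). Suppose instead that some $\beta_i(v)<0$. Since $\beta_i\ge0$ on $\operatorname{dom}k^*$, we have $k(u'-\theta d_i)\le k(u')+\theta\delta_i$ for $\theta\ge0$. Replacing $u'$ by $u'-\theta d_i$ therefore increases the expression in braces by at least $-\theta\beta_i(v)$. Both sides of (3.1) are then $+\infty$.

For $f_i\in\mathcal F(X_i)$, the number $s_i$ either involves one value of $f_i$ or is independent of $f_i$, and likewise for $r_i$ and $f_i^*$. Hence $S$ is doubly explicit. Finally, (3.2) shows that adding a large constant to $f_i$ changes the value at a point of $\operatorname{dom}Sf$ with $\lambda(u)>0$. Thus $S$ is essential. ∎

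For the converse it is convenient to remove trivial variables. Call $T$ *reduced* if the sets $D=\bigcup_f\operatorname{dom}Tf$ and $D^*=\bigcup_f\operatorname{dom}(Tf)^*$ have affine hulls $Z$ and $W$.

LEMMA 1. *Every scheme $T$ is equivalent to one of the form*

$$(z_1,z_2,z_3)\to(T'f)(z_1)+\psi_{\{0\}}(z_3),$$

*with $T'$ reduced. If $T$ is essential or doubly explicit, so is $T'$. If $T'$ is equivalent to a standard scheme, so is $T$.*

PROOF. After a translation and subtraction of a linear function, both $D$ and $D^*$ contain the origin. Every $Tf$ is constant along $Z_2=(D^*)^\perp$, so $Z_2\subset\operatorname{span}D$. Choose complements with $\operatorname{span}D=Z_1\oplus Z_2$ and $Z=Z_1\oplus Z_2\oplus Z_3$, and let $T'f$ be the restriction of $Tf$ to $Z_1$. Then $Tf$ has the stated form, and its conjugate is $(T'f)^*(w_1)+\psi_{\{0\}}(w_2)$. These formulas show that $T'$ is reduced and inherits the two properties. For the last assertion, adjoin $z_2,z_3$ to $u$ and add $\psi_{\{0\}}(z_3)$ to $k$. ∎

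**4. Schemes in one function.** Throughout this section $m=1$, and $T$ is doubly explicit, reduced and not constant. The same is then true of $T^*$, so each statement below has a dual, which we use freely. By hypothesis

$$(Tf)(z)=\Phi(z,f(a(z))),\qquad (Tf)^*(w)=\Psi(w,f^*(b(w)))$$

for certain mappings $a,b,\Phi,\Psi$, about which nothing is yet known. We shall show that the level sets of the components of $b$ are, with countably many exceptions, pieces of hyperplanes. The normals to these hyperplanes give directions of translation on the primal side, and the translations reveal the linear structure.

LEMMA 2. *If $s+r\ge\langle a(z),b(w)\rangle$, then $\Phi(z,s)+\Psi(w,r)\ge\langle z,w\rangle$. The functions $\Phi(z,\cdot)$ and $\Psi(w,\cdot)$ are nondecreasing.*

PROOF. Choose $x$ with $|a(z)-x|^2=s+r-\langle a(z),b(w)\rangle$, and put $f=\langle\cdot,b(w)\rangle-r+|\cdot-x|^2$. Then $f(a(z))=s$ and $f^*(b(w))=r$, so the first assertion is Fenchel's inequality for $Tf$.

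Now let $f$ be arbitrary and $s\ge f(a(z))$. The first assertion applies with $r=f^*(b(w))$ for every $w$. It gives $\Phi(z,s)\ge(Tf)^{**}(z)=\Phi(z,f(a(z)))$. The argument for $\Psi$ is dual. ∎

This proof uses only double explicitness. Applied to sections, it shows that every doubly explicit scheme is nondecreasing in each of its functions.

Write $E_f=\operatorname{epi}Tf$ and $E_f^*=\operatorname{epi}(Tf)^*$. For $p=(z,t)\in Z\times R$ and $q=(w,\tau)\in W\times R$, put

$$[p,q]=\langle z,w\rangle-t-\tau.$$

Then $q\in E_f^*$ if and only if $[p,q]\le0$ for all $p\in E_f$. We regard functions of $z$ as functions of $p$, and functions of $w$ as functions of $q$. Define the extended-real thresholds

$$\mu(p)=\sup\{s\mid\Phi(z,s)\le t\},\qquad \nu(q)=\sup\{r\mid\Psi(w,r)\le\tau\}.$$

By Lemma 2,

$$f(a(p))<\mu(p)\ \Rightarrow\ p\in E_f\ \Rightarrow\ f(a(p))\le\mu(p).\tag{4.1}$$

Set

$$\Omega=\bigcup_fE_f=\{\mu>-\infty\},\qquad N=\bigcap_fE_f=\{\mu=+\infty\},\qquad O=\operatorname{int}\Omega,$$

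and define $\Omega^*,N^*,O^*$ dually. The set $N$ is closed and convex. The set $\Omega$ is convex because the union is directed. We have $N\ne\Omega$ because $T$ is not constant, and $O\neq\varnothing$ because $T$ is reduced. Lemma 2 also yields

$$p\in\Omega,\quad q\in\Omega^*,\quad[p,q]>0\quad\Rightarrow\quad\mu(p)+\nu(q)\le\langle a(p),b(q)\rangle.\tag{4.2}$$

In particular, $p\notin N$ and $q\notin N^*$ in this situation. Finally, for $y\in Y$ let

$$\mu_y(p)=\mu(p)-\langle a(p),y\rangle.$$

The next lemma passes from quasiconcavity to preservation of segments, a device used also in [9, Proposition 5 and Lemma 2].

LEMMA 3. (a) *Each $\mu_y$ is quasiconcave.*

(b) *If $p_0,p_1\in\Omega$ and $p\notin N$ lies on the segment joining them, then $a(p)\in\operatorname{conv}\{a(p_j)\mid p_j\notin N\}$.*

(c) *The mapping $a$ is continuous on every simplex contained in $\Omega\setminus N$. Hence it is continuous on $O\setminus N$, and it carries convex subsets of $\Omega\setminus N$ onto convex sets.*

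PROOF. (a) Suppose $\mu_y(p_0)$ and $\mu_y(p_1)$ exceed the real number $\rho$. For $f=\langle\cdot,y\rangle+\rho+\varepsilon|\cdot|^2$ with small $\varepsilon>0$, both points belong to $E_f$. So does every $p$ between them, and (4.1) gives $\mu_y(p)\ge\rho$.

(b) Otherwise some $y$ satisfies $\langle a(p),y\rangle>\langle a(p_j),y\rangle$ for each $p_j\notin N$. A large multiple of $y$ contradicts (a).

(c) On such a simplex, $a$ is bounded by (b), and $\mu$ has a real lower bound $\rho$ by (a). If continuity failed, there would be points $p_j\to p$ in the simplex with $a(p_j)\to x\ne a(p)$. Choose $f$ with $f(x)<\rho$ and $f(a(p))>\mu(p)$. Then $p_j\in E_f$ for large $j$ while $p\notin E_f$, although $E_f$ is closed. Continuity and (b) together show that segments in $\Omega\setminus N$ are mapped onto segments. ∎

LEMMA 4. (a) *For $q\in\Omega^*\setminus N^*$ and $\varepsilon>0$, the mapping $a$ carries the set*

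$$G=\{p\in O\mid[p,q]>0,\ \mu_{b(q)}(p)+\nu(q)>-\varepsilon\}$$

*onto $X$.*

(b) *The sets $O$ and $N$ are disjoint.*

PROOF. (a) The set $G$ is convex, and it misses $N$ by (4.2). Hence $a(G)$ is convex, and it suffices to prove it dense. Put $y=b(q)$. Given $x\in X$ and $0<\varepsilon'<\varepsilon$, let

$$f=\langle\cdot,y\rangle-\nu(q)-\varepsilon'+|\cdot-x|^2.$$

Since $f^*(y)>\nu(q)$, we have $q\notin E_f^*$. Thus $[p,q]>0$ for some $p\in E_f$, and (4.1) and (4.2) give

$$|a(p)-x|^2-\varepsilon'\le\mu_y(p)+\nu(q)\le0.\tag{4.3}$$

It remains to move $p$ into $O$. For $p_1\in O$ and small $\theta>0$, the point $p_\theta=(1-\theta)p+\theta p_1$ lies in $O$ and satisfies $[p_\theta,q]>0$. By Lemma 3(c), $a(p_\theta)\to a(p)$ as $\theta\downarrow0$. As $x$ and $\varepsilon'$ were arbitrary, this already proves that $a(O)$ is dense.

We may therefore take $p_1$ with $a(p_1)\ne a(p)$, and then choose $y'$ with $\mu_{y'}(p_1)\ge\mu_{y'}(p)$. Lemma 3(a) gives $\mu_{y'}(p_\theta)\ge\mu_{y'}(p)$, whence $\liminf\mu_y(p_\theta)\ge\mu_y(p)$. By (4.3), $p_\theta\in G$ for small $\theta$, and density follows.

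(b) By (a), $a(O\setminus N)=X$. Suppose first that $N$ has interior points. For $p\in O\setminus N$, Lemma 3(b) shows that $a$ equals $a(p)$ on the nonempty open set $(\operatorname{int}\operatorname{conv}(N\cup\{p\}))\setminus N$. We obtain uncountably many disjoint nonempty open sets, which is impossible. So $N$ has empty interior.

Now suppose $p_0\in O\cap N$. Fix $y\ne0$ and let $\varphi=\langle a,y\rangle$ on $O\setminus N$, where it is continuous and takes every real value. For $\alpha=0,1$, the sets

$$(O\cap N)\cup\{\varphi<\alpha\}\quad\text{and}\quad(O\cap N)\cup\{\varphi>\alpha\}$$

are convex by Lemma 3(b), and their interiors are nonempty and disjoint. Some nonconstant affine function $L_\alpha$ is nonpositive on the first and nonnegative on the second. Both $L_0$ and $L_1$ vanish at $p_0$. No point of $O$ satisfies $L_0<0<L_1$, since it would lie outside $N$ and have both $\varphi\le0$ and $\varphi\ge1$. As $p_0\in O$, it follows that $L_1$ is a positive multiple of $L_0$. But $L_1\le0\le L_0$ on the nonempty open set $\{0<\varphi<1\}$, a contradiction. ∎

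Thus $\pi=(a,\mu)$ maps $O$ into $X\times R$, and $a$ is continuous from $O$ onto $X$.

For $y\ne0$, call $\alpha$ a *regular level* of $\varphi=\langle a,y\rangle$ if $\{p\in O\mid\varphi(p)=\alpha\}$ has empty interior. All but countably many levels are regular. For a regular level there is an affine function $L$, depending on $z$ alone, such that

$$\operatorname{sign}L=\operatorname{sign}(\varphi-\alpha)\quad\text{on }O.\tag{4.4}$$

Indeed, take $L$ negative on the open convex set $\{\varphi<\alpha\}$ and positive on the open convex set $\{\varphi>\alpha\}$. The level set $\{\varphi=\alpha\}$ is convex, has empty interior, and contains $O\cap\{L=0\}$. It therefore equals $O\cap\{L=0\}$. Since it is stable under increasing $t$, the function $L$ does not involve $t$.

Let $\Lambda$ be the space of vectors $\zeta\in Z\times R$ with $O+R\zeta=O$. For any $\zeta=(z,t)$ and $q=(w,\tau)$ we write $\zeta(q)=\langle z,w\rangle-t$, so that

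$$[p+\zeta,q]=[p,q]+\zeta(q).$$

LEMMA 5. *For $y\in Y$ and $p\in Z\times R$, put*

$$\omega_y(p)=\sup\{\nu(q)\mid q\in O^*,\ b(q)=y,\ [p,q]>0\}.$$

(a) *One has $\omega_y=-\mu_y$ on $O$, and $\omega_y=+\infty$ outside $\operatorname{cl}O$.*

(b) *If $\zeta,\zeta'\in\Lambda$ and $\pi(p+\theta\zeta)=\pi(p+\theta\zeta')$ for all $p\in O$ and $\theta\in R$, then $\zeta=\zeta'$.*

PROOF. On $O$, the inequality $\omega_y\le-\mu_y$ is (4.2), and the reverse inequality follows from the dual of Lemma 4(a).

Choose $q_0\in O^*$ with $b(q_0)\ne y$. By Lemma 4(a) and (4.2), for every $x$ there is a point $p\in O$ with

$$\mu_y(p)\le\langle x,b(q_0)-y\rangle-\nu(q_0).$$

So $\omega_y$ is unbounded above on $O$. It follows that $\nu$ is unbounded above on each fiber of $b$ in $O^*$. Dually, $\mu$ is unbounded above on each fiber of $a$ in $O$.

Let $p'\notin\operatorname{cl}O=\operatorname{cl}\Omega$. There is an affine function $\ell(z,t)=\langle z,w'\rangle-\theta t-\tau'$ which is nonpositive on $\Omega$ and positive at $p'$. Necessarily $\theta\ge0$. For $j>0$, the mapping

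$$q\to q_j=\frac{q+j(w',\tau')}{1+j\theta}\qquad\text{satisfies}\qquad[p,q_j]=\frac{[p,q]+j\ell(p)}{1+j\theta}.$$

It therefore carries every $E_f^*$ into itself. Being open, it also carries $O^*$ into itself. For $q\in O^*$, the duals of (4.1) and (2.1) now give $b(q_j)=b(q)$ and $\nu(q_j)\ge\nu(q)$. Since $[p',q_j]>0$ for large $j$, we have $\omega_y(p')\ge\nu(q)$ whenever $b(q)=y$. Hence $\omega_y(p')=+\infty$, which completes (a).

In (b), $\pi$ is invariant along $\zeta''=\zeta-\zeta'$. If $\zeta''\neq0$, then $\zeta''(q)\ne0$ for some $q\in O^*$. Every $p\in O$ can be moved along $\zeta''$ until $[p,q]>0$. By (4.2), $\mu\le\langle a,b(q)\rangle-\nu(q)$ throughout $O$. This contradicts the unboundedness of $\mu$ on the fibers of $a$. ∎

LEMMA 6. *For each $x\ne0$ in $X$ there exist $\zeta,e\in\Lambda$ and a nonnegative function $\kappa$ on $O$, not identically zero, such that for $p\in O$ and $\theta\in R$*

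$$\pi(p+\theta\zeta)=\pi(p)+\theta\kappa(p)(x,0),\qquad \pi(p+\theta e)=\pi(p)+\theta\kappa(p)(0,1),\tag{4.5}$$

*and for $q\in O^*$*

$$e(q)<0,\qquad\langle x,b(q)\rangle=-\zeta(q)/e(q).\tag{4.6}$$

PROOF. Let $\alpha$ be a regular level of $\langle x,b\rangle$. By the dual of (4.4), some $\zeta_\alpha\in Z\times R$ satisfies

$$\operatorname{sign}\zeta_\alpha(q)=\operatorname{sign}(\langle x,b(q)\rangle-\alpha)\quad\text{on }O^*.\tag{4.7}$$

Whenever $\langle x,y\rangle=\alpha$, the definition of $\omega_y$ shows that it is invariant along $\zeta_\alpha$. By Lemma 5(a), the open set $O+R\zeta_\alpha$ lies in $\operatorname{cl}O$, hence in $O$. Thus $\zeta_\alpha\in\Lambda$. Moreover, $\mu-\langle a,y\rangle$ is invariant along $\zeta_\alpha$ for every $y$ in the hyperplane $\langle x,y\rangle=\alpha$. This means that

$$\pi(p+\theta\zeta_\alpha)=\pi(p)+g_\alpha(p,\theta)(x,\alpha)\tag{4.8}$$

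for some real function $g_\alpha$. If instead $\langle x,y\rangle>\alpha$, then $\omega_y$ is nondecreasing along $\zeta_\alpha$, and its increment is $g_\alpha(p,\theta)(\langle x,y\rangle-\alpha)$. Hence $g_\alpha(p,\theta)\ge0$ for $\theta\ge0$.

Next we compare different values of $\alpha$. Choose $y_0$ with $\langle x,y_0\rangle=1$ and put $\varphi=\langle a,y_0\rangle$, so that

$$g_\alpha(p,\theta)=\varphi(p+\theta\zeta_\alpha)-\varphi(p).$$

Fix a regular level of $\varphi$. Let $L^0$ be the linear part of the corresponding function in (4.4), and put $\Lambda_0=\Lambda\cap\ker L^0$. For any direction in $\Lambda_0$, the chosen level set contains a whole line in that direction. The affine function belonging to any other regular level has constant sign on this line, and so is invariant in that direction. Since regular levels are dense, $\varphi$ is invariant along $\Lambda_0$.

We have $\zeta_\alpha\notin\Lambda_0$, for otherwise (4.8) and Lemma 5(b) would give $\zeta_\alpha=0$. Since $\varphi$ is nondecreasing along $\zeta_\alpha$, it follows that $L^0\zeta_\alpha>0$. Rescale so that $L^0\zeta_\alpha=1$. All differences $\zeta_\alpha-\zeta_{\alpha'}$ now lie in $\Lambda_0$. Therefore $g_\alpha=g$ is independent of $\alpha$, and $g(\cdot,\theta)$ is invariant along $\Lambda_0$. Two applications of (4.8) give

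$$\pi\big(p+\theta(\zeta_\alpha-\zeta_{\alpha'})\big)=\pi(p)+(\alpha-\alpha')g(p,\theta)(0,1).$$

Composing two such translations, we find $g(p,\theta+\theta')=g(p,\theta)+g(p,\theta')$. By continuity, $g(p,\theta)=\theta\kappa(p)$, where $\kappa$ is nonnegative and not identically zero.

The vector $e=(\zeta_\alpha-\zeta_{\alpha'})/(\alpha-\alpha')$ thus satisfies the second relation in (4.5). By Lemma 5(b), it is the same for all distinct regular $\alpha,\alpha'$. So $\zeta_\alpha=\zeta+\alpha e$ for a fixed $\zeta\in\Lambda$, and (4.8) gives the first relation in (4.5). Finally, by (4.7), the affine function $\alpha\to\zeta(q)+\alpha e(q)$ has the sign of $\langle x,b(q)\rangle-\alpha$ on a dense set of $\alpha$. This proves (4.6). ∎

PROPOSITION 2. *Let $T$ be a reduced, nonconstant, doubly explicit scheme in one function. There are affine mappings $\lambda:Z\to R$ and $\xi:Z\to X$ and a linear mapping $J:X\times R\to\Lambda$ with the following properties.*

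(a) *For all $p,x,s$, one has $\lambda(p+J(x,s))=\lambda(p)$ and $\xi(p+J(x,s))=\xi(p)+x$.*

(b) *On $O$ one has $\lambda>0$ and $a=\xi/\lambda$. On $O^*$ one has $J(0,1)(q)<0$ and $\langle x,b(q)\rangle=-J(x,0)(q)/J(0,1)(q)$.*

(c) *Every $E_f$ has interior points. If $\lambda(p)>0$ and $\xi(p)=0$, the validity of*

$$p+\lambda(p)J(x,f(x))\in E_f$$

*is independent of both $x$ and $f$.*

PROOF. Write $\zeta_x,e_x,\kappa_x$ for the objects in Lemma 6. By the dual of that lemma, for each $y\ne0$ we have $\langle a,y\rangle=\ell_y/\lambda_y$ on $O$, where $\ell_y,\lambda_y$ are affine functions of $z$ and $\lambda_y>0$ on $O$. Positivity forces $\lambda_y$ to be invariant along $\Lambda$. Comparison with (4.5) shows that $\kappa_x$ is a positive multiple of $1/\lambda_y$ whenever $\langle x,y\rangle\ne0$.

For any two nonzero vectors $y,y'$ there is an $x$ orthogonal to neither. Hence all the $\lambda_y$ are positive multiples of one function $\lambda$, and $\lambda a$ is the restriction to $O$ of an affine mapping $\xi$. Rescale each triple $(\zeta_x,e_x,\kappa_x)$ so that $\kappa_x=1/\lambda$. By Lemma 5(b), $e_x=e$ is independent of $x$. Put $\zeta_0=0$ and $J(x,s)=\zeta_x+se$. Then

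$$\pi(p+\theta J(x,s))=\pi(p)+\theta(x,s)/\lambda(p)\qquad(p\in O),\tag{4.9}$$

and Lemma 5(b) shows that $J$ is linear. Assertions (a) and (b) follow.

For (c), let $P=\{p\mid\lambda(p)>0,\ \xi(p)=0\}$. By (a), the mapping

$$\Theta_f(p,x)=p+\lambda(p)J(x,f(x))$$

is a homeomorphism of $P\times X$ onto $\{\lambda>0\}$. Its value lies in $O$ exactly when $p$ does, and then $\pi(\Theta_f(p,x))=(x,\mu(p)+f(x))$. Let $P_+$ and $P_0$ be the subsets of $P\cap O$ on which $\mu>0$ and $\mu\ge0$, respectively. By (4.1),

$$\Theta_f(P_+\times X)\subset E_f\cap O\subset\Theta_f(P_0\times X).$$

Small translations along $e$ show that $P_0\subset\operatorname{cl}P_+$. Also, $P\cap O$ is nonempty and $\mu$ is bounded below on each simplex in it, so a large translation along $e$ moves such a simplex into $P_+$. Thus $P_+$ has interior points relative to $P$, and $E_f$ has interior points. These lie in $O$, so $E_f=\operatorname{cl}(E_f\cap O)$. We conclude that

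$$E_f\cap\{\lambda>0\}=\Theta_f\big((P\cap\operatorname{cl}P_+)\times X\big).$$

The set $P\cap\operatorname{cl}P_+$ does not depend on $f$, which proves (c). ∎

**5. The general doubly explicit scheme.** It remains to show that the structures found in the various sections fit together.

PROPOSITION 3 (STRUCTURE THEOREM). *Let $X_1,\dots,X_m$ and $Z$ be finite-dimensional, with each $X_i\neq\{0\}$. A scheme $T:\prod\mathcal F(X_i)\to\Gamma(Z)$ is essential and doubly explicit if and only if it is equivalent to a standard scheme* (2.3).

PROOF. Sufficiency is Proposition 1. For necessity we may assume that $T$ is reduced, by Lemma 1. Apply Lemma 1 and Proposition 2(c) to any nonconstant section and its dual. This shows that the affine hulls of $\operatorname{dom}Tf$ and $\operatorname{dom}(Tf)^*$ are unchanged when one function is changed. They are therefore independent of $f$, and every section of $T$ is reduced. We continue to write $E_f=\operatorname{epi}Tf$.

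*Step 1: comparison of sections.* Let $T'\ge T''$ be two $i$-sections, and mark the objects of §4 with primes accordingly. If $T''$ were constant and $T'$ were not, the fixed epigraph of $T''$ would contain $O'$, hence a line. This is impossible, because the domain of its conjugate has interior points. Dually, $T'$ cannot be constant unless $T''$ is. Any two $i$-sections lie above a third, since $T$ is nondecreasing. As $T$ is essential, no $i$-section is constant.

For $T'\ge T''$ we have $O'\subset O''$, and (4.1) and (2.1) give $a'=a''$ on $O'$. Dually, $b'=b''$ on $O''^*$. A nonconstant quotient of affine functions on an open set determines its numerator and denominator up to a common factor. By Proposition 2(a) and (b), it follows that

$$(\lambda'',\xi'',J'')=(\rho\lambda',\rho\xi',\rho^{-1}J')\quad\text{for some }\rho>0.$$

Such a rescaling does not affect the assertions of Proposition 2. Hence a single triple $(\lambda_i,\xi_i,J_i)$ serves for all $i$-sections. In particular, every $\lambda_i$ is positive on every $\operatorname{int}E_f$.

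*Step 2: independence of the variables.* Let $i\ne j$ and $(x,s)\in X_j\times R$. Obtain $f'$ from $f$ by replacing $f_j$ with $f_j(\cdot-x)+s$. By Proposition 2(c), the affine bijection

$$B(p)=p+\lambda_j(p)J_j(x,s)$$

carries $E_f\cap\{\lambda_j>0\}$ onto $E_{f'}\cap\{\lambda_j>0\}$. Taking closures, we have $B(E_f)=E_{f'}$ for every $f$.

Fix $f$ and $p\in\operatorname{int}E_f$. Then $\lambda_i(Bp)>0$ for every choice of $(x,s)$, so $\lambda_i$ is invariant along the range of $J_j$. Now let $f_i$ vary. The conditions $p\in E_f$ and $Bp\in E_{f'}$ remain equivalent, so by (4.1) and (2.1) they involve the same evaluation point of $f_i$. That is,

$$\xi_i(p)/\lambda_i(p)=\xi_i(Bp)/\lambda_i(Bp).$$

Thus $\xi_i$ too is invariant along the range of $J_j$.

*Step 3: coordinates.* Write

$$J_i(x_i,s)=\big(A_ix_i-sd_i,\ \langle x_i,\bar y_i\rangle+s\delta_i\big)\in Z\times R,$$

and let $U\subset Z$ be the common kernel of the linear parts of the $\xi_i$. Step 2 and Proposition 2(a) show that each $d_i$ lies in $U$ and that the $\xi_i$ have a common zero $z_0$. They also show that

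$$(x,u)\to z_0+\sum A_ix_i+u$$

is an affine bijection of $\prod X_i\times U$ onto $Z$. Make this change of variables and subtract $\sum\langle x_i,\bar y_i\rangle$ from $Tf$. In the resulting equivalent scheme, $\xi_i=x_i$ and $\bar y_i=0$. Moreover, $\lambda_i=\langle u,c_i\rangle+\gamma_i$ depends on $u$ alone, with $\langle d_j,c_i\rangle=0$ for all $j$.

Let $g$ be the tuple with $g_i=|\cdot|^2$, and put $k(u)=(Tg)(0,u)$. Suppose $\lambda(u)>0$. Applying Proposition 2(c) to one index at a time, we see that

$$(0,u,t)+\sum\lambda_i(u)J_i(a_i,f_i(a_i))\in E_f$$

holds or fails independently of all the $a_i$ and $f_i$. Taking $a_i=0$ and $f=g$ shows that it holds exactly when $k(u)\le t$. In other words, $Tf$ is given by formula (2.3) wherever $\lambda(u)>0$.

*Step 4: the conditions* (2.2). The function $k$ is closed and convex. Since $\operatorname{int}E_g$ is a nonempty subset of $\{\lambda>0\}$, each $\lambda_i$ is nonnegative on $\operatorname{dom}k$, and Step 3 shows that $k$ is finite at some point with $\lambda(u)>0$. Thus $k\in\Gamma(U)$ and $\lambda>0$ on $\operatorname{ri}\operatorname{dom}k$.

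Take $u\in\operatorname{ri}\operatorname{dom}k$ and $v\in\operatorname{dom}k^*$. Subtracting a constant $\theta\ge0$ from $g_i$ does not increase $Tg$. Hence

$$k(u)\ge k(u-\theta\lambda_i(u)d_i)-\theta\lambda_i(u)\delta_i\ge\langle u,v\rangle-k^*(v)-\theta\lambda_i(u)\beta_i(v).$$

Letting $\theta\to\infty$ gives $\beta_i(v)\ge0$. If $\beta_i$ vanished on $\operatorname{dom}k^*$, then $k(u+sd_i)+s\delta_i$ would be independent of $s$. So $E_f\cap\{\lambda>0\}$ and its closure $E_f$ would be independent of $f_i$, contrary to hypothesis. Therefore $\beta_i>0$ on $\operatorname{ri}\operatorname{dom}k^*$.

These data thus define a standard scheme $S$. The epigraphs of $Sf$ and $Tf$ agree on $\{\lambda>0\}$, and each is the closure of that part. Hence $Sf=Tf$. ∎

By Proposition 1, it follows that every doubly explicit scheme extends to all closed proper convex functions, with its conjugacy formula intact. The schemes with fewest variables can be listed at once.

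COROLLARY 3A. *If $T$ is essential and doubly explicit, then $\dim Z\ge\sum\dim X_i$. Equality holds exactly when $T$ is equivalent to $\sum\rho_if_i(x_i)$ for some constants $\rho_i>0$.*

PROOF. Equality means $U=\{0\}$. Then (2.3) is a constant plus $\sum\delta_i\gamma_if_i(x_i/\gamma_i)$, with $\gamma_i,\delta_i>0$. ∎

COROLLARY 3B. *A nonconstant doubly explicit scheme in one function with $\dim Z=\dim X+1$ is equivalent to one of*

$$\rho f(x)+k(u),\qquad k(f(x)+u),\qquad (fu)(x)+k(u),$$

*for some $\rho>0$ and $k\in\Gamma(R)$.*

PROOF. Here $U=R$, and (2.2) gives $cd=0$. The case $c=d=0$ yields the first form. If $d\ne0$, rescale $x$ and $u$ and add a linear function of $u$ to obtain the second. If $c\ne0$, take $\delta x$ and $\delta\lambda(u)$ as new variables to obtain the third. ∎

These three families correspond to the three rows of the table in §2. Two examples show what happens when the hypotheses are relaxed.

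EXAMPLE 1. The scheme $(f_1,f_2)\to f_1+f_2$ on $Z=X_1=X_2$ is essential and explicit, but it violates the inequality of Corollary 3A. Thus explicitness on one side does not force separate variables.

EXAMPLE 2. Let $X=R$, let $Z$ be the symmetric $2\times2$ matrices, and let $(Tf)(z)$ be the sum of the values of $f$ at the two eigenvalues of $z$. Then $(Tf)^*=T(f^*)$, by Lewis's conjugacy formula [10]. So two evaluations suffice on each side.

This scheme is not equivalent to $f\to S(f,\dots,f)$ for any standard $S$. If it were, finiteness of $Tf$ and $(Tf)^*$ would force $c_i=0$ and $d_i=0$. We would then have

$$(Tf-Tg)(z)=\sum\rho_i(f-g)(\ell_i(z))$$

with $\rho_i>0$ and nonconstant affine $\ell_i$. Every smooth function of compact support is such a difference $f-g$, so the numbers $\ell_i(z)$ would be exactly the eigenvalues of $z$. But the singular matrices do not form a finite union of hyperplanes. We do not know whether similar examples exist for $\dim X\ge2$.

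**6. The symmetrized dual as the projection of every doubly explicit dual.** Fix $m,n\ge1$ and $I=\{1,\dots,m\}$. In this section a tuple is $f=(f_0,\dots,f_m)$ with each $f_i\in\mathcal F(R^n)$. The ordinary program and its symmetrized dual are

$$\min\{f_0(x)\mid f_i(x)\le0,\ \forall i\in I\},\tag{$\mathrm P_0$}$$

$$\max\Big\{-f_0^*(y_0)-\sum_I(f_i^*\eta_i)(y_i)\ \Big|\ y_0+\sum_Iy_i=0,\ \eta\ge0\Big\}.\tag{$\mathrm D_s$}$$

For these functions the two versions of the symmetrized dual distinguished in [11] coincide. Call $f$ a *Slater tuple* if some $x$ satisfies $f_i(x)<0$ for all $i\in I$.

A scheme $T$ in $f_0,\dots,f_m$, together with a fixed proper convex function $h$ on $Z$, gives the Fenchel pair

$$\min\{(Tf)(z)+h(z)\},\tag{P}$$

$$\max\{-(Tf)^*(w)-h^*(-w)\}.\tag{D}$$

We call $(T,h)$ a *model for ordinary programming* if

$$\operatorname{val}(\mathrm P)=\operatorname{val}(\mathrm D)=\operatorname{val}(\mathrm P_0)\quad\text{for every Slater tuple}.\tag{6.1}$$

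The symmetrized model is an example, with $h$ the indicator of a subspace [11, Proposition 12]. Note that (6.1) concerns optimal values only. It postulates no relation between the variables of the different problems.

A point is *feasible* if its objective value is finite. Let $\Delta$ be the set of $w$ which are feasible in (D) for at least one tuple. When $T$ is doubly explicit, $\Delta$ is a directed union of convex sets and hence convex. Its dimension is what we mean by the number of free variables in (D).

PROPOSITION 4 (PROJECTION THEOREM). *Let $(T,h)$ be a model for ordinary programming, with $T$ doubly explicit. There exist affine mappings $\hat y_i:W\to R^n$ and $\hat\eta_i:W\to R$ $(i=0,\dots,m)$, independent of $f$, such that*

$$\Pi(w)=\hat\eta_0(w)^{-1}\big(\hat y_0(w),\dots,\hat y_m(w),\hat\eta_1(w),\dots,\hat\eta_m(w)\big)$$

*has the following properties.*

(a) *If $f$ is a Slater tuple and $w$ is feasible in* (D), *then $\hat\eta_0(w)>0$, and $\Pi(w)$ is feasible in $(\mathrm D_s)$ with an objective value at least as large. In particular, $\Pi$ carries solutions of* (D) *to solutions of $(\mathrm D_s)$.*

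(b) *The image of $\Delta\cap\{\hat\eta_0>0\}$ under $\Pi$ contains every $(y,\eta)$ with $\sum_{i=0}^my_i=0$ and all $\eta_i>0$. Consequently $\dim\Delta\ge m(n+1)$.*

PROOF. By (6.1), $T$ is essential. Passing to an equivalent scheme, with the compensating change in $h$, only changes the variables of (P) and (D) by affine bijections. By Proposition 3 we may therefore assume that $T$ is standard. Write $z=(x,u)$ and $w=(y,v)$.

*Step 1: the primal feasible points.* Let $C$ be the convex set of those $z$ which are feasible in (P) for some tuple. Take $z\in C$ and $f$ with $t=(Tf)(z)+h(z)<\infty$. Put $a_i=x_i/\lambda_i(u)$ if $\lambda_i(u)>0$, and choose $a_i$ arbitrarily otherwise. By (3.2), every tuple $g$ with $g_i(a_i)\le f_i(a_i)$ for all $i$ satisfies $(Tg)(z)+h(z)\le t$.

Suppose $a_j\ne a_0$ for some $j\in I$. Choose a quadratic $g_j$ with $g_j(a_j)<\min\{0,f_j(a_j)\}$ such that $\{g_j\le0\}$ is a ball missing $a_0$. Choose a quadratic $g_0$ with $g_0(a_0)=f_0(a_0)$ and $g_0\ge t+1$ on that ball. Obtain each remaining $g_i$ from $f_i$ by subtracting a positive constant large enough that $g_i(a_j)<0$. Then $g$ is a Slater tuple with

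$$\operatorname{val}(\mathrm P)\le t<\operatorname{val}(\mathrm P_0),$$

contrary to (6.1). So all the $a_i$ coincide, however the arbitrary ones were chosen. It follows that none was arbitrary. Thus on $C$ we have $\lambda(u)>0$ and $x_i=\lambda_i(u)a(z)$ for a single point $a(z)$.

The mapping $a$ is not constant on $C$, because $\operatorname{val}(\mathrm P_0)$ is not determined by the values of a Slater tuple at one fixed point. For $z,z'\in C$ and every $i$,

$$a\Big(\frac{z+z'}2\Big)=\frac{\lambda_i(u)a(z)+\lambda_i(u')a(z')}{\lambda_i(u)+\lambda_i(u')}.$$

If $a(z)\ne a(z')$, the ratio $\lambda_i(u')/\lambda_i(u)$ is therefore independent of $i$. If $a(z)=a(z')$, the same follows by comparison with a third point. Hence there are constants $\rho_i>0$ with $\lambda_i=\rho_i\lambda_0$ on $C$. Define

$$\hat y_i(w)=\rho_iy_i,\qquad\hat\eta_i(w)=\rho_i\beta_i(v).$$

*Step 2: comparison of objective values.* Let $w$ be feasible in (D) for an arbitrary tuple $f$, with objective value $\theta$. By (3.1), each $\hat\eta_i$ is nonnegative and each $r_i$ is finite. With sums over $i=0,\dots,m$, put

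$$\hat y=\sum\hat y_i,\qquad H=\sum\hat\eta_i,\qquad\hat r=\sum\rho_ir_i=\sum(f_i^*\hat\eta_i)(\hat y_i).$$

Let $z$ be feasible in (P) for another tuple $g$, and write $s_i=(g_i\lambda_i(u))(x_i)$. Apply Fenchel's inequality to $k$ and to $h$, using (2.3), (3.1) and $\langle d_i,c_j\rangle=0$. The result is

$$\begin{aligned}(Tg)(z)+h(z)-\theta&\ge\sum\big[\beta_i(v)s_i+\lambda_i(u)r_i-\langle x_i,y_i\rangle\big]\\&=\lambda_0(u)\Big[\sum\hat\eta_ig_i(a(z))+\hat r-\langle a(z),\hat y\rangle\Big].\end{aligned}\tag{6.2}$$

If $H=0$, then $\hat y=0$ and $\hat r=0$. In that case (6.2) would make $\theta$ a lower bound for the values of all ordinary programs with Slater points, which is absurd. So $H>0$.

Now take the Slater tuple

$$g_0=|\cdot-\bar x|^2+\sigma,\qquad g_i=|\cdot-\bar x|^2-\varepsilon\quad(i\in I),$$

where $\varepsilon>0$. Its optimal value is $\sigma$. For every $z\in C$, the last bracket in (6.2) is at least

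$$\hat\eta_0\sigma-\varepsilon H+\hat r-\langle\bar x,\hat y\rangle-|\hat y|^2/(4H).$$

Whenever this number is nonnegative, (6.1) and (6.2) give $\sigma\ge\theta$. If $\hat y\ne0$, it can be made nonnegative for any $\sigma$ by the choice of $\bar x$. Hence $\hat y=0$. Since $\varepsilon$ is arbitrary, we obtain

$$\hat\eta_0\sigma+\hat r>0\quad\Rightarrow\quad\sigma\ge\theta.\tag{6.3}$$

If $\hat\eta_0>0$, this gives $\theta\le-\hat r/\hat\eta_0$. By homogeneity of the perspective, the right side is the objective value of $(\mathrm D_s)$ at the feasible point $\Pi(w)$.

If $\hat\eta_0=0$, then (6.3) forces $\hat r\le0$. This cannot happen when $f$ has a Slater point $x^\circ$, for then Fenchel's inequality and $\hat y=0$ give

$$\hat r\ge-\sum_I\hat\eta_if_i(x^\circ)>0.$$

Since $\operatorname{val}(\mathrm D_s)\le\operatorname{val}(\mathrm P_0)=\operatorname{val}(\mathrm D)$ for Slater tuples, all of (a) follows.

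*Step 3: the image.* The set $Q=\Pi(\Delta\cap\{\hat\eta_0>0\})$ is convex. By Step 2 it lies in the cone

$$M=\Big\{(y,\eta)\ \Big|\ \sum y_i=0,\ \eta\ge0\Big\}.$$

Fix $j\in I$, $\alpha>0$ and $\bar y\ne0$, and consider the Slater tuple

$$f_0=|\cdot|^2-\alpha\langle\cdot,\bar y\rangle,\qquad f_j=|\cdot|^2+\langle\cdot,\bar y\rangle,\qquad f_i=|\cdot|^2-1\quad(i\in I,\ i\ne j).$$

Fenchel's inequality at $x=0$ shows that the objective of $(\mathrm D_s)$ is at most $\sum_I\eta_if_i(0)\le0$. The value $0$ is attained exactly when $\eta_i=0$ for $i\ne j$, $y_0=\nabla f_0(0)$, and $y_i=\eta_i\nabla f_i(0)$ for $i\in I$. Thus $(\mathrm D_s)$ has the unique solution

$$y_0=-\alpha\bar y,\qquad y_j=\alpha\bar y,\qquad\eta_j=\alpha,\qquad\text{all other components zero}.\tag{6.4}$$

Every maximizing sequence converges to this point [13, Corollary 27.2.2]. By (a) and (6.1), $\Pi$ carries maximizing sequences of (D) to maximizing sequences of $(\mathrm D_s)$. So the point (6.4) belongs to $\operatorname{cl}Q$.

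The closed convex hull of all the points (6.4) is $M$. Hence $\operatorname{cl}Q=M$, and $Q$ contains $\operatorname{ri}M$ by [13, Theorem 6.3]. A fractional-linear mapping cannot increase dimension, so $\dim\Delta\ge\dim M=m(n+1)$. ∎

For the symmetrized model $\Delta$ has dimension exactly $m(n+1)$, so the bound is attained. Composing $\Pi$ with McLinden's projection $(y,\eta)\to\eta$ [11, Proposition 7] shows further that, for Slater tuples, every dual solution in any doubly explicit model yields optimal Lagrange multipliers, namely $\hat\eta_i(w)/\hat\eta_0(w)$.

## REFERENCES

1. L. Allgaier and H. Weisshaupt, *Dimension-raising homomorphisms between lattices of convex bodies*, arXiv:1501.05635.

2. S. Artstein-Avidan, D. I. Florentin and V. Milman, *Order isomorphisms on convex functions in windows*, Geometric Aspects of Functional Analysis, Springer, Berlin, 2012, pp. 61–122.

3. S. Artstein-Avidan and V. Milman, *The concept of duality in convex analysis, and the characterization of the Legendre transform*, Ann. of Math. **169** (2009), 661–674.

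4. R. I. Boţ, S. M. Grad and G. Wanka, *Fenchel-Lagrange duality versus geometric duality in convex optimization*, J. Optim. Theory Appl. **129** (2006), 33–54.

5. L. M. Briceño-Arias, P. L. Combettes and F. J. Silva, *Proximity operators of perspective functions with nonlinear scaling*, arXiv:2303.05337.

6. P. L. Combettes, *Perspective functions: properties, constructions, and examples*, arXiv:1610.01552.

7. B. Grimmer, *Radial duality part I: foundations*, arXiv:2104.11179.

8. G. C. Hofstätter and J. Knoerr, *Equivariant endomorphisms of convex functions*, arXiv:2207.09758.

9. A. N. Iusem, D. Reem and B. F. Svaiter, *Order preserving and order reversing operators on the class of convex functions in Banach spaces*, arXiv:1212.1120.

10. A. S. Lewis, *Convex analysis on the Hermitian matrices*, SIAM J. Optim. **6** (1996), 164–177.

11. L. McLinden, *Symmetrized separable convex programming*, Trans. Amer. Math. Soc. **247** (1979), 1–44.

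12. E. L. Peterson, *Geometric programming*, SIAM Rev. **18** (1976), 1–51.

13. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N.J., 1970.

14. K. Roos, M. Balvert, B. L. Gorissen and D. den Hertog, *A universal and structured way to derive dual optimization problem formulations*, INFORMS J. Optim. **2** (2020), 229–255.
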